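# Convergence of a trust region interior point algorithm with a nonconvex cost and degenerate linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the trust region interior point algorithm of Bonnans and Pola for minimizing a smooth, possibly nonconvex cost over a polyhedron, assuming that the iterates and the model Hessians are bounded. We prove that the sequence of iterates has finite length if the predicted decrease dominates the squared length of the direction and the cost satisfies a Kurdyka–Łojasiewicz inequality on the faces. This covers every analytic cost when the models are uniformly positive definite. If moreover no variable loses more than two thirds of its value in one iteration, the limit satisfies the first-order optimality system, and the multiplier estimates converge to the analytic center of the set of multipliers. We assume neither isolated stationary points, nor linear independence of the active constraints, nor strict complementarity. A cubic example shows that the condition on the predicted decrease cannot be omitted. Under a curvature condition on the models and the ordinary second-order sufficient condition, we also obtain local acceptance of the unit stepsize and linear convergence.

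**Keywords** Trust region, interior points, affine scaling, degeneracy, Kurdyka–Łojasiewicz inequality.

## 1 Introduction

This paper deals with the minimization of a smooth cost under linear equality constraints and nonnegativity of the variables, by the method of Bonnans and Pola [5]. The direction minimizes a convex quadratic model over an ellipsoid scaled by the current point, and the stepsize is given by an Armijo rule. The convergence theorem of [5] puts two restrictions on the problem. To obtain convergence of the iterates, it requires the stationary points on each face to be isolated. To obtain first-order optimality of the limit, it requires the active constraints to be linearly independent. Both can fail for very simple polynomial problems.

For linear programming the method is the affine scaling algorithm of Dikin [8], for which degeneracy is well understood. Tsuchiya and Muramatsu [22] proved primal and dual convergence for steps of at most two thirds of the distance to the boundary. Hall and Vanderbei [10] showed that this fraction is sharp for dual convergence, and Mascarenhas [14] found a nonoptimal limit with the fraction 0.999. For convex quadratic costs the algorithm is due to Ye and Tse [24], and the nondegeneracy assumption was removed by Sun [18] and by Monteiro and Tsuchiya [15]. Nonconvex quadratic costs are studied by Bonnans and Bouhtou [4] and by Tseng [19]. For general costs, the optimality results of Gonzaga and Carlos [9], Monteiro and Wang [16], Tseng, Bomze and Schachinger [20], and Bomze et al. [3] rely on nondegeneracy conditions. Recently Chen and So [7] and Chen, Fan and So [6] proved convergence of Bregman methods for nonconvex subanalytic costs by means of a scaled Kurdyka–Łojasiewicz inequality. That inequality holds for kernels with a closed domain. For the logarithmic barrier, which defines the scaling used here, it fails even with a linear cost [6, Example 2].

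Our main result, Theorem 2.1, does without both restrictions of [5]. We keep the hypothesis of [5] on the predicted decrease, and replace isolation by the ordinary Kurdyka–Łojasiewicz inequality on the faces. We replace linear independence by the two-thirds rule, which the user can enforce by taking radii at most 2/3. Thus, for any analytic cost on any polytope with a strictly feasible point, bounded and uniformly positive definite models with such radii produce a primal-dual sequence that converges to a solution of the optimality system. We know of no earlier result of this kind for nonconvex costs. The main step is to show that the theorem of Tsuchiya and Muramatsu survives arbitrary perturbations of the cost vector that tend to zero, however slowly. We also extend the local analysis of [5]: under the same curvature condition, we remove linear independence and weaken the strong second-order condition to the ordinary one.

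Section 2 recalls the algorithm, states the main theorem, proves its primal part and gives a counterexample. Section 3 proves the part on the multipliers. Section 4 is devoted to the unit stepsize and to linear convergence.

## 2 The algorithm

The problem is

$$(P)\qquad \min f(x);\quad Ax=b;\quad x\ge 0,$$

where $A$ is a $p\times n$ matrix of rank $p$. Let $F$ be the feasible set, and assume that $\overset{\circ}{F}:=\{x\in F;\ x>0\}$ is nonempty. The cost $f$ has a locally Lipschitz gradient on an open set containing $F$. We write $X:=\operatorname{diag}(x)$, $X_k:=\operatorname{diag}(x^k)$ and $I(x):=\{i;\ x_i=0\}$. The range of $A^t$ is $R(A^t)$. The letter $K$ stands for positive constants that do not depend on $k$ and may change from line to line.

**Algorithm 1** ([5]). 0) Fix $x^0\in\overset{\circ}{F}$ and $\delta,\beta,\gamma\in(0,1)$. Set $k=0$.

1) Select a radius $\delta_k\in(\delta,1/\delta)$, a symmetric positive semidefinite matrix $M_k$ and a solution $d^k$ of

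$$(SP)\qquad \min_d\ \varphi_k(d):=f(x^k)+\nabla f(x^k)^td+\tfrac12d^tM_kd;\quad Ad=0;\quad \|X_k^{-1}d\|\le\delta_k,$$

in such a way that $x^k+d^k>0$.

2) Set $\Delta_k:=f(x^k)-\varphi_k(d^k)$. Stop if $\Delta_k=0$.

3) Let $\rho_k$ be the largest number $\rho\in\{1,\beta,\beta^2,\dots\}$ such that

$$f(x^k)-f(x^k+\rho d^k)\ge\gamma\rho\Delta_k.\tag{2.1}$$

4) Set $x^{k+1}:=x^k+\rho_kd^k$, increase $k$ by one and return to 1).

If the algorithm stops, $x^k$ is stationary [5], so we suppose that it does not. **Throughout the paper, $\{x^k\}$ and $\{M_k\}$ are assumed bounded.** The first of these conditions is automatic if $F$ is bounded, as it is in [5].

The optimality system of the convex problem $(SP)$ provides $\lambda^{k+1}\in\mathbb R^p$ and $\nu_k\ge0$, with $\nu_k=0$ unless $\|X_k^{-1}d^k\|=\delta_k$, such that

$$\mu^{k+1}:=\nabla f(x^k)+M_kd^k+A^t\lambda^{k+1}=-\nu_kX_k^{-2}d^k.\tag{2.2}$$

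Taking the scalar product with $d^k$ gives

$$\Delta_k=\nu_k\delta_k^2+\tfrac12(d^k)^tM_kd^k.\tag{2.3}$$

The trust region constraint implies

$$|d_i^k|\le\delta_kx_i^k\le x_i^k/\delta,\qquad i=1,\dots,n.\tag{2.4}$$

The first-order optimality system of $(P)$ at $\bar x\in F$ is

$$(OS)\qquad \nabla f(\bar x)+A^t\lambda=\mu,\qquad \mu\ge0,\qquad \mu^t\bar x=0.$$

Its solutions $(\lambda,\mu)$ form a polyhedron $\Lambda(\bar x)$, which is bounded because $\mu^tx^0=\nabla f(\bar x)^t(x^0-\bar x)$. Suppose that it is nonempty, and let $J(\bar x)$ be the set of indices $i$ such that $\mu_i>0$ for some element of $\Lambda(\bar x)$. The *analytic center* of $\Lambda(\bar x)$ is the unique element that maximizes $\sum_{i\in J(\bar x)}\log\mu_i$.

For $x\in F$, let $\pi(x)$ be the norm of the orthogonal projection of $\nabla f(x)$ onto $\{z\in\ker A;\ z_{I(x)}=0\}$. We refer to the following hypotheses. The first three are those of [5], with the same labels.

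$(H1)$ For each $I$, the first-order optimality system of $\min\{f(x);\ Ax=b,\ x_I=0\}$ has only isolated solutions.

$(H2)$ There exists $\alpha>0$ such that $\Delta_k\ge\frac\alpha2\|d^k\|^2$ for all $k$.

$(H3)$ The columns of $A$ with indices outside $I(\bar x)$ span $\mathbb R^p$.

$(H4)$ $x^{k+1}\ge x^k/3$ for all large $k$.

$(KL)$ There exist $\eta>0$ and a continuous concave function $\chi$ on $[0,\eta)$, with $\chi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\chi'(f(x)-f(\bar x))\,\pi(x)\ge1$$

for all $x\in F$ with $\|x-\bar x\|<\eta$ and $0<f(x)-f(\bar x)<\eta$.

Hypotheses $(H2)$ and $(H4)$ can be secured by the user. By (2.3), $(H2)$ holds if the matrices $M_k$ are uniformly positive definite. By (2.4), $(H4)$ holds if $\delta_k\le2/3$.

Hypothesis $(KL)$ holds at every $\bar x\in F$ if $f$ is real analytic near $F$, and then $\chi(r)=Kr^{1-\theta}$ for some $\theta\in[1/2,1)$. It also holds if $f$ is definable in an o-minimal structure, for instance if $f$ is semialgebraic. Indeed, for $I\subset I(\bar x)$, the restriction of $f$ to $\{Ax=b,\ x_I=0\}$ satisfies at $\bar x$ the gradient inequality $\chi_I'(f-f(\bar x))\|\nabla f\|\ge1$ of Łojasiewicz [13] or Kurdyka [12], with $\chi_I$ concave [2]. It suffices to add these finitely many functions $\chi_I$.

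**Theorem 2.1** *Let $\{x^k\}$ be generated by Algorithm 1, with $\{x^k\}$ and $\{M_k\}$ bounded.*

*(i) Assume $(H2)$, and that $(KL)$ holds at a limit point $\bar x$. Then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to\bar x$. If $\chi(r)=Kr^{1-\theta}$, the convergence is R-linear when $\theta=1/2$, and $\|x^k-\bar x\|=O(k^{-(1-\theta)/(2\theta-1)})$ when $1/2<\theta<1$.*

*(ii) Assume $(H4)$, and that $\{\nabla f(x^k)\}$ converges, as it does when $\{x^k\}$ converges. Then every limit point $\bar x$ of $\{x^k\}$ satisfies $(OS)$, and $(\lambda^k,\mu^k)$ converges to the analytic center of $\Lambda(\bar x)$.*

*(iii) If $f$ is convex or concave on an open convex set containing $F$, then $\{\nabla f(x^k)\}$ converges. Hence the conclusion of (ii) holds under $(H4)$ alone.*

**Corollary 2.1** *Let $F$ be bounded and $f$ be analytic near $F$. Suppose that the eigenvalues of $M_k$ stay in a compact subset of $(0,\infty)$ and that $\delta_k\le2/3$. Then $(x^k,\lambda^k,\mu^k)$ converges to a solution of $(OS)$.*

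**Remark 2.1** Part (ii) applies also to the sequences whose convergence is proved in [5] under $(H1)$ and $(H2)$. The long-step affine scaling method for linear programming is the case $M_k=0$ of Algorithm 1, with suitable radii. By [10], the constant $1/3$ in $(H4)$ therefore cannot be lowered without losing the convergence of the multipliers. By [14], some restriction on the step is needed even for $(OS)$.

We need two lemmas. The first collects estimates that are essentially in [5].

**Lemma 2.1** *We have $\rho_k\ge\min\{1,\Delta_k/(K\|d^k\|^2)\}$ and $\Delta_k\to0$. Moreover $\|M_kd^k\|\le K\sqrt{\Delta_k}$, $\|X_k\mu^{k+1}\|\le K\Delta_k$, and*

$$|\nabla f(x^k)^tz|\le K\big(\sqrt{\Delta_k}\,\|z\|+\Delta_k\|X_k^{-1}z\|\big)\qquad\text{for all }z\in\ker A.\tag{2.5}$$

**Proof** By (2.4), the points $x^k$ and $x^k+d^k$ lie in a compact convex subset of $F$, on which $\nabla f$ has a Lipschitz constant $L$. Since $-\nabla f(x^k)^td^k\ge\Delta_k$, inequality (2.1) holds for every $\rho\in(0,1]$ with $\rho L\|d^k\|^2\le2(1-\gamma)\Delta_k$. This gives the bound on $\rho_k$. Then $f(x^k)-f(x^{k+1})\ge\gamma\Delta_k\min\{1,\Delta_k/K\}$, whence $\Delta_k\to0$.

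By (2.3), $\|M_kd^k\|^2\le2\|M_k\|\Delta_k$ and $\|X_k\mu^{k+1}\|\le\nu_k\delta_k\le\Delta_k/\delta$. Finally, (2.2) gives $\nabla f(x^k)^tz=(X_k\mu^{k+1})^tX_k^{-1}z-(M_kd^k)^tz$, which yields (2.5). ∎

The second lemma replaces $x^k$ by an almost stationary point on a nearby face. This use of an error bound is in the spirit of the analyses of quadratic costs in [18, 19].

**Lemma 2.2** *Let $\bar x\in F$. If $k$ is large and $x^k$ is close enough to $\bar x$, there exists $y^k\in F$ such that*

$$\|y^k-x^k\|\le K\sqrt{\Delta_k},\qquad |f(y^k)-f(x^k)|\le K\Delta_k,\qquad \pi(y^k)\le K\sqrt{\Delta_k}.$$

**Proof** Put $S:=\{i;\ x_i^k\le\sqrt{\Delta_k}\}$. Under our assumptions $S\subset I(\bar x)$, so the face $\{x\in F;\ x_S=0\}$ is nonempty. Let $y^k$ be the projection of $x^k$ onto it. Hoffman's lemma [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. As there are finitely many sets $S$, the vector $z:=x^k-y^k$ satisfies $\|z\|\le K\|x^k_S\|\le K\sqrt{\Delta_k}$.

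We have $z_i/x_i^k=1$ for $i\in S$, and $|z_i|/x_i^k\le K$ for $i\notin S$. So (2.5) gives $|\nabla f(x^k)^tz|\le K\Delta_k$, and the second estimate follows because $\nabla f$ is Lipschitz near $\bar x$.

Now let $u\in\ker A$ be a unit vector that vanishes on $I(y^k)\supset S$. Then $\|X_k^{-1}u\|\le\Delta_k^{-1/2}$, so $|\nabla f(x^k)^tu|\le K\sqrt{\Delta_k}$ by (2.5). The Lipschitz property gives the same bound at $y^k$. ∎

**Proof of Theorem 2.1 (i) and (iii)**

(i) The numbers $r_k:=f(x^k)-f(\bar x)$ decrease strictly to $0$. Let $k$ be large and $\|x^k-\bar x\|\le\varepsilon$, with $\varepsilon>0$ small and fixed. By Lemma 2.2, either $r_k\le2K\Delta_k$, or $f(y^k)-f(\bar x)\in[r_k/2,3r_k/2]$. In the second case, $(KL)$ at $y^k$ and the concavity of $\chi$ give $1\le K\chi'(r_k/2)\sqrt{\Delta_k}$. With the concave function $\psi(r):=\chi(r/2)+\sqrt r$, we get in both cases

$$1\le K\psi'(r_k)\sqrt{\Delta_k}.\tag{2.6}$$

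We can now apply the classical length argument [1, 2]. By $(H2)$, (2.6) and (2.1),

$$\|x^{k+1}-x^k\|\le K\rho_k\sqrt{\Delta_k}\le K\psi'(r_k)\rho_k\Delta_k\le K\psi'(r_k)(r_k-r_{k+1})\le K\big(\psi(r_k)-\psi(r_{k+1})\big).$$

Choose a large $k_0$ such that $\|x^{k_0}-\bar x\|+K\psi(r_{k_0})<\varepsilon$. By induction, all later iterates are within $\varepsilon$ of $\bar x$. Hence the length is finite, $x^k\to\bar x$, and $\|x^k-\bar x\|\le K\psi(r_k)$.

Suppose that $\chi(r)=Kr^{1-\theta}$. Then (2.6) gives $r_k^{2\theta}\le K\Delta_k$. By $(H2)$ and Lemma 2.1, $\rho_k$ is bounded away from $0$, so $r_{k+1}\le r_k-r_k^{2\theta}/K$. If $\theta=1/2$, then $r_k\to0$ Q-linearly. If $\theta>1/2$, the convexity of $r\mapsto r^{1-2\theta}$ gives $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge1/K$, so that $r_k=O(k^{-1/(2\theta-1)})$. The rates follow from $\psi(r)=O(r^{1-\theta})$.

(iii) By (2.5), $\pi(z)=0$ at every limit point $z$. Let $z$ and $z'$ be limit points with $I(z)\subset I(z')$. Then $f(z')=f(z)$ and $\nabla f(z)^t(z'-z)=0$. So $z'$, like $z$, is a global extremum of $x\mapsto f(x)-\nabla f(z)^tx$ on the open set, and $\nabla f(z')=\nabla f(z)$. In particular, $\nabla f$ takes finitely many values on the set of limit points.

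If a subsequence of $(x^k,x^{k+1})$ tends to $(z,z')$, then $I(z)\subset I(z')$ by (2.4), as observed in [5]. Hence $\nabla f(x^{k+1})-\nabla f(x^k)\to0$. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

Part (ii) is proved in Section 3. We first show that $(H2)$ cannot be removed from (i), even if the cost is polynomial and the constraints are nondegenerate.

**Example 2.1** Take $n=5$ and the constraints $x_1+x_2+x_5=1$, $x_3+x_4=2$. Put $a:=1/10$ and $h:=(1+a)^{-2}+(1-a)^{-2}$. Let $Q$ be the quadratic polynomial determined by

$$Q(a)=8,\qquad Q(-a)=-3,\qquad 3Q'(a)-2Q'(-a)=96ah.$$

With $y:=(x_3-x_4)/2$, consider the cubic cost

$$f(x):=x_1Q(y)+x_2Q(-y)+\tfrac12(1-x_5)^2.$$

It is invariant under the simultaneous exchange of $x_1$ with $x_2$ and of $x_3$ with $x_4$. Let $\eta_k:=(3/4)^k/100$. Define $x^k:=(3\eta_k,2\eta_k,1+a,1-a,1-5\eta_k)$ for even $k$, and apply the exchange to this formula for odd $k$. With $e_5$ the fifth unit vector, set

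$$d^k:=x^{k+1}-x^k,\quad \delta_k:=\|X_k^{-1}d^k\|,\quad \nu_k:=48\eta_k,\quad M_k:=\Big(4-\frac{\nu_k}{(1-5\eta_k)^2}\Big)e_5e_5^t.$$

The matrices $M_k$ are bounded and positive semidefinite.

For even $k$ we have $d^k=(-3\eta_k/2,\ \eta_k/4,\ -2a,\ 2a,\ 5\eta_k/4)$. Substitution shows that components 1, 2 and 5 of $\nabla f(x^k)+M_kd^k+\nu_kX_k^{-2}d^k$ vanish, and that components 3 and 4 are equal. So (2.2) holds and $d^k$ solves $(SP)$. Odd $k$ follow by symmetry.

One finds $0.34<\delta_k^2<0.35$, hence $\Delta_k\le17\eta_k$ by (2.3). Also $f(x^k)=18\eta_k+\frac{25}2\eta_k^2$, so $f(x^k)-f(x^{k+1})\ge\frac92\eta_k$. For $\delta=1/2$ and $\gamma\le1/4$, this sequence is therefore generated by Algorithm 1 with unit steps, and it satisfies $(H4)$.

It has the two limit points $(0,0,1\pm a,1\mp a,1)$, at which $(H3)$ and $(KL)$ hold. Neither satisfies $(OS)$: the feasible direction $e_2-e_5$ at the first, and $e_1-e_5$ at the second, has slope $-3$.

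## 3 Convergence of the multipliers

For $x>0$ and $c\in\mathbb R^n$, let $s(x,c)$ be the minimizer of $\|Xs\|$ over $s\in c+R(A^t)$. It is the only element of this affine space with $AX^2s=0$, and it depends linearly on $c$. By (2.2),

$$\mu^{k+1}=s(x^k,c^k),\qquad\text{where }c^k:=\nabla f(x^k)+M_kd^k.$$

Thus Algorithm 1 takes affine scaling steps for a cost vector that changes at each iteration. The next statement concerns any sequence of such steps. When $c^k$ is constant it is essentially the theorem of [22].

**Proposition 3.1** *Let $\{x^k\}$ be a bounded sequence in $\overset{\circ}{F}$, let $c^k\to c\notin R(A^t)$, and put $s^k:=s(x^k,c^k)$. Assume that $X_ks^k\to0$ and that, for all large $k$,*

$$x^{k+1}=x^k-t_kX_k^2s^k\ge x^k/3\qquad\text{with }t_k>0.$$

*Then every limit point $\bar x$ of $\{x^k\}$ minimizes $c^tx$ over $F$, and $s^k$ converges to the analytic center of $D:=\{\mu\in c+R(A^t);\ \mu\ge0,\ \mu^t\bar x=0\}$.*

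No rate is assumed for $c^k\to c$, so the perturbation may be much larger than the gap in the linear cost. The proof shows that the variables split into two groups. Those of the first group stay comparable to the gap, and the perturbation is negligible for them. The others become infinitely larger than the gap. We apply the local potential function of [22] to the first group.

We use two known lemmas, and include their short proofs. An *elementary vector* is a nonzero vector of $\ker A$ with minimal support. Up to scaling there are finitely many of them. Every $h\in\ker A$ is a sum of elementary vectors $z$ that *conform* to $h$, meaning that $z_ih_i>0$ whenever $z_i\ne0$ (Rockafellar [17]). Consequently, for each $c$ there exists $K_c$ such that

$$\|z\|_1\le K_c|c^tz|\quad\text{for every elementary vector }z\text{ with }c^tz\neq0.\tag{3.1}$$

Part (i) of the first lemma goes back to Dikin (see [23]), and part (ii) to Tseng and Luo [21].

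**Lemma 3.1** *Let $x>0$ and $s:=s(x,c)$. Then (i) $\|s\|_\infty\le K_A\|c\|$, where $K_A$ depends only on $A$, and (ii) $\|X^2s\|_1\le K_c\|Xs\|^2$.*

**Proof** Decompose $h:=X^2s\in\ker A$ into conforming elementary vectors. Each of them satisfies $c^tz=s^tz=\sum_i|s_i||z_i|>0$. If $s_i\ne0$, one of them has $z_i\neq0$, and then $|s_i|\le\|c\|\,\|z\|/|z_i|$. This proves (i). Adding the inequalities (3.1) gives $\|h\|_1\le K_cc^th=K_c\|Xs\|^2$. ∎

The second lemma is the inequality behind the constant 2/3 in [22].

**Lemma 3.2** *Let $w\in\mathbb R^m$ have components at most $2/3$, not all equal, and with a positive sum. If $q:=\|w\|^2/\sum_iw_i<1$, then $\sum_i\log\frac{1-w_i}{1-q}>0$.*

**Proof** Put $a_i:=(q-w_i)/(1-q)$. These numbers are not all zero, and the sum to be estimated is $\sum_i\log(1+a_i)$. If $q\ge2/3$, every $a_i$ is nonnegative and we are done.

Let $q<2/3$. The identity $\sum_iw_ia_i=0$ reads $\sum_ia_i=\frac{1-q}q\|a\|^2$. Also $\min\{1,1+a_i\}\ge1/(3(1-q))$. Since $\log(1+a_i)\ge a_i-a_i^2/(2\min\{1,1+a_i\})$, the sum is at least $(1-q)(\frac1q-\frac32)\|a\|^2>0$. ∎

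**Proof of Proposition 3.1** All statements below are for large $k$.

a) *The unperturbed cost decreases.* Put

$$\bar s^k:=s(x^k,c),\qquad \varepsilon_k:=\|s^k-\bar s^k\|_\infty,\qquad a_k:=\|X_k\bar s^k\|>0.$$

By Lemma 3.1 (i), $s^k$ and $\bar s^k$ are bounded and $\varepsilon_k\le K_A\|c^k-c\|\to0$. Hence $a_k\to0$. By Lemma 3.1 (ii),

$$c^t(x^k-x^{k+1})=t_k(\bar s^k)^tX_k^2s^k=t_ka_k^2\,(1+O(\varepsilon_k)).$$

So $c^tx^k$ decreases strictly to a limit $c_\infty$. Define

$$g_k:=c^tx^k-c_\infty>0,\qquad q_k:=1-\frac{g_{k+1}}{g_k}\in(0,1),\qquad \tau_k:=t_kg_k,\qquad \sigma_k:=\frac{a_k}{g_k}.$$

Then

$$q_k=\tau_k\sigma_k^2(1+O(\varepsilon_k)),\qquad \prod_k(1-q_k)=0.\tag{3.2}$$

If a subsequence of $\{x^k\}$ tends to $z$, then eventually $|x_i^k-z_i|\le x_i^k$ for all $i$ along it. By compactness, for every large $k$ there is therefore a limit point $z^k$ such that

$$g_k=(\bar s^k)^t(x^k-z^k),\qquad |x_i^k-z_i^k|\le x_i^k\quad\text{for all }i.\tag{3.3}$$

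It follows that $\sigma_k\ge n^{-1/2}$, and so $\tau_k\le Kq_k$.

b) *Splitting of the variables.* Put $\xi^k:=x^k/g_k$ and $w_i^k:=t_kx_i^ks_i^k=\tau_k\xi_i^ks_i^k$. Then $w_i^k\le2/3$ and

$$\xi_i^{k+1}=\xi_i^k\,\frac{1-w_i^k}{1-q_k}\ge\frac{\xi_i^k}3.\tag{3.4}$$

Lemma 3.1 (ii) gives

$$\xi_i^k|\bar s_i^k|\le K_c\,\sigma_k^2/\xi_i^k.\tag{3.5}$$

From (3.2), (3.5), the bound $\tau_k\le Kq_k$ and the boundedness of $s^k$, we obtain a constant $K_1$ such that

$$|w_i^k|\le K_1q_k\min\{\xi_i^k,\ 1/\xi_i^k+\varepsilon_k\xi_i^k\}.\tag{3.6}$$

Since $1-q/2\ge\sqrt{1-q}$,

$$|w_i^k|\le q_k/2\quad\Longrightarrow\quad \xi_i^{k+1}\ge(1-q_k)^{-1/2}\,\xi_i^k.\tag{3.7}$$

By (3.6) and (3.7), $\xi_i^k$ increases whenever $\xi_i^k\le1/(2K_1)$. With (3.4), this shows that $\xi_i^k$ is bounded away from $0$.

Suppose next that $\xi_i^k\ge4K_1$ infinitely often, and fix $B\ge4K_1$. Once $3BK_1\varepsilon_k\le1/4$, the implication (3.7) applies whenever $4K_1\le\xi_i^k\le3B$. On the other hand, $\xi_i^k>3B$ implies $\xi_i^{k+1}>B$. Start from a late index with $\xi_i^k\ge4K_1$. By (3.2) the sequence then exceeds $3B$ at some time, and afterwards it never falls below $B$. As $B$ is arbitrary, $\xi_i^k\to\infty$.

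We have found a set $J$ such that $\xi_i^k$ stays in a compact subset of $(0,\infty)$ for $i\in J$, and $\xi_i^k\to\infty$ for $i\notin J$. Every limit point of $\{x^k\}$ vanishes on $J$.

c) *The set $J$ is nonempty.* Let $\ell_k:=\min_ix_i^k$. Since $a_k\ge\ell_k\operatorname{dist}(c,R(A^t))$, we have $\ell_k\le Ka_k\to0$. If $\ell_{k+1}<\ell_k$ and $x_i^{k+1}=\ell_{k+1}$, then $x_i^k\le3\ell_k$. Therefore

$$\ell_k-\ell_{k+1}\le t_k(x_i^k)^2s_i^k\le Kt_ka_k^2\le K(g_k-g_{k+1}).$$

The resulting inequality is trivial if $\ell_{k+1}\ge\ell_k$. Summation gives $\ell_k\le Kg_k$, so $J\neq\emptyset$. Let $m:=|J|$.

d) *Reduction to the variables in $J$.* If $\sigma_k\to\infty$, then $\tau_k=o(q_k)$. In that case (3.7) applies to $i\in J$ for all large $k$, which contradicts the boundedness of $\xi_i^k$. So $\sigma_k$ is bounded along a subsequence. Along it, $|\bar s_i^k|\le\sigma_k/\xi_i^k\to0$ for $i\notin J$, and we obtain in the limit a vector $\hat s\in c+R(A^t)$ that vanishes outside $J$. The minimality of $\bar s^k$ now gives $\sigma_k\le\|X_k\hat s\|/g_k\le K$ for all large $k$.

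By (3.5), $\xi_i^k\bar s_i^k\to0$ for $i\notin J$, and hence $s_i^k\to0$ for these $i$. Define the bounded vectors $v^k:=(\xi_i^ks_i^k)_{i\in J}$, so that $w_J^k=\tau_kv^k$. Dividing (3.3) by $g_k$ and using (3.2), we get

$$\sum_{i\in J}v_i^k=1+o(1),\qquad \sigma_k^2=\|v^k\|^2+o(1),\qquad q_k=\tau_k\big(\|v^k\|^2+o(1)\big).\tag{3.8}$$

By (3.4) with $i\in J$, the number $1-q_k$ is bounded away from $0$. Thus $-\log(1-q_k)\le Kq_k\le K\tau_k$, and (3.2) gives $\sum_k\tau_k=\infty$.

e) *The potential function.* The sequence $\Gamma_k:=\sum_{i\in J}\log\xi_i^k$ is bounded, and

$$\Gamma_{k+1}-\Gamma_k=\sum_{i\in J}\log\frac{1-\tau_kv_i^k}{1-q_k}.$$

Let $u:=(1/m,\dots,1/m)$. We claim that for each $\eta>0$ there exists $\kappa>0$ such that, for large $k$,

$$\|v^k-u\|\ge\eta\quad\Longrightarrow\quad\Gamma_{k+1}-\Gamma_k\ge\kappa\tau_k.\tag{3.9}$$

Otherwise there is a subsequence along which $(\tau_k,v^k)\to(\tau,v)$, with $\sum_iv_i=1$ and $v\ne u$, and along which $\limsup(\Gamma_{k+1}-\Gamma_k)/\tau_k\le0$. If $\tau=0$, this ratio tends to $m\|v\|^2-1>0$ by (3.8). If $\tau>0$, then $q_k\to\tau\|v\|^2<1$, and the ratio has a positive limit by Lemma 3.2 with $w=\tau v$. This proves (3.9).

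Since $\Gamma_k$ is bounded and $\sum_k\tau_k=\infty$, some subsequence of $v^k$ tends to $u$.

f) *Conclusion.* Consider any subsequence along which $v^k\to u$ and $\xi_J^k\to\xi^*$. Along it, $s^k$ tends to the vector $\bar\mu\in c+R(A^t)$ with $\bar\mu_i=1/(m\xi_i^*)>0$ for $i\in J$ and $\bar\mu_i=0$ otherwise. Every limit point $\bar x$ vanishes on $J$. So $\bar\mu\in D$, and $\bar x$ minimizes $c^tx$ over $F$.

Any $\mu\in D$ satisfies $\mu^tx^k=c^t(x^k-\bar x)=g_k$, that is, $\mu^t\xi^k=1$. Hence $\mu$ vanishes outside $J$. The inequality of arithmetic and geometric means gives

$$\Gamma_k+\sum_{i\in J}\log\mu_i\le-m\log m.\tag{3.10}$$

For $\mu=\bar\mu$, equality holds in the limit along our subsequence. Therefore $\bar\mu$ is the analytic center of $D$. In particular, it does not depend on the subsequence.

Put $\Gamma^*:=-m\log m-\sum_{i\in J}\log\bar\mu_i$. We have shown that $\Gamma_k\le\Gamma^*$, and that $\Gamma_k\to\Gamma^*$ along every subsequence with $v^k\to u$. Along such a subsequence we also have $\Gamma_{k+1}-\Gamma_k\to0$, by (3.8). Given $\zeta>0$, there is thus $\eta>0$ such that, for large $k$, $\|v^k-u\|<\eta$ implies $\Gamma_{k+1}\ge\Gamma^*-\zeta$. This case occurs infinitely often, and at the other iterations $\Gamma_k$ increases by (3.9). Hence $\Gamma_k\to\Gamma^*$.

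The equality case of (3.10) now gives $\bar\mu_i\xi_i^k\to1/m$ for $i\in J$. By minimality, $\sigma_k^2\le\|X_k\bar\mu\|^2/g_k^2\to1/m$. With (3.8), this forces $v^k\to u$. Hence $s^k\to\bar\mu$. ∎

**Proof of Theorem 2.1 (ii)** Let $c:=\lim\nabla f(x^k)$, so that $\nabla f(\bar x)=c$ at every limit point. By Lemma 2.1, $c^k\to c$ and $X_k\mu^{k+1}\to0$.

If $c\in R(A^t)$, then $\mu^{k+1}=s(x^k,c^k-c)\to0$ by Lemma 3.1 (i). In this case $(OS)$ holds with $\mu=0$. There is no other multiplier, since any multiplier satisfies $\mu^tx^0=c^t(x^0-\bar x)=0$.

If $c\notin R(A^t)$, then $\mu^{k+1}\ne0$ for large $k$, and so $\nu_k>0$. By (2.2), Proposition 3.1 applies with $t_k=\rho_k/\nu_k$.

In both cases the convergence of $\lambda^k$ follows from (2.2), because $A^t$ is injective. ∎

## 4 Acceptance of the unit stepsize

Let $\bar x$ satisfy $(OS)$, and let $f$ be of class $C^2$ near $\bar x$. Write $c:=\nabla f(\bar x)$, $H:=\nabla^2f(\bar x)$ and $J:=J(\bar x)$. Let $(\bar\lambda,\bar\mu)$ be the analytic center of $\Lambda(\bar x)$, so that the support of $\bar\mu$ is $J$. Define

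$$T:=\{d\in\ker A;\ d_J=0\}.$$

For $d\in\ker A$, let $d_T$ be the orthogonal projection of $d$ onto $T$, and $d_N:=d-d_T$. The map $d\mapsto d_J$ is injective on the orthogonal complement of $T$ in $\ker A$, so $\|d_N\|\le K\|d_J\|$.

The sufficient curvature condition of [5] asks for $\varepsilon_0>0$ such that

$$(SCC)\qquad \|x^k-\bar x\|\le\varepsilon_0\quad\Longrightarrow\quad (d_T^k)^tM_kd_T^k\ge\frac1{2-\gamma}(d_T^k)^tHd_T^k+\varepsilon_0\|d_T^k\|^2.$$

The ordinary second-order sufficient condition is

$$(SOC)\qquad d^tHd>0\quad\text{for every nonzero }d\in T\text{ with }d_{I(\bar x)}\ge0.$$

Theorem 3.1 of [5] assumes $(SCC)$, $(H3)$ and positive definiteness of $H$ on all of $T$. It gives acceptance of the unit step and convergence, without a rate.

**Theorem 4.1** *Assume that $\bar x$ satisfies $(OS)$ and that $(SCC)$ holds. For $\varepsilon>0$ small enough, the following statements are true.*

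*(i) If $\|x^k-\bar x\|\le\varepsilon$ and $\|d^k\|\le\varepsilon$, then $\rho_k=1$. In particular, if $x^k\to\bar x$ and $(H2)$ holds, then $\rho_k=1$ for large $k$.*

*(ii) If $(SOC)$ holds and $\|x^{k_0}-\bar x\|\le\varepsilon$ for some $k_0$, then $\rho_k=1$ for all $k\ge k_0$. Moreover $f(x^k)\to f(\bar x)$ Q-linearly, while $x^k\to\bar x$ and $\Delta_k\to0$ R-linearly.*

The following lemma takes the place of the argument based on $(H3)$ in [5].

**Lemma 4.1** *If $\varepsilon$ is small, $\|x^k-\bar x\|\le\varepsilon$ and $\|d^k\|\le\varepsilon$, then $\|d_N^k\|^2\le K\varepsilon\Delta_k$, with $K$ independent of $\varepsilon$.*

**Proof** Decompose $h:=x^k-\bar x$ into conforming elementary vectors $z$. Each is nonnegative on $I(\bar x)$, so $c^tz=\bar\mu^tz\ge0$. Let $h'$ be the sum of those with $c^tz>0$. Then $c^th'=c^th$ and $|h_i'|\le|h_i|\le x_i^k$. By (3.1), $\|h'\|\le Kc^th$. Since $\|c^k-c\|\le K\varepsilon$, Lemma 2.1 gives

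$$c^th=(c-c^k)^th'+(\mu^{k+1})^th'\le K\varepsilon\,c^th+K\Delta_k.$$

So $\bar\mu^tx^k=c^th\le K\Delta_k$, and hence $\|x_J^k\|\le K\Delta_k$. We also have $\|x_J^k\|\le\varepsilon$, and $\|d_N^k\|\le K\|x_J^k\|$ by (2.4). The result follows. ∎

**Proof of Theorem 4.1** We write $d$, $M$, $\Delta$ for $d^k$, $M_k$, $\Delta_k$.

(i) For small $\varepsilon$, Taylor's formula gives

$$f(x^k)-f(x^k+d)-\gamma\Delta\ge(1-\gamma)\Delta+\tfrac12d^t(M-H)d-\tfrac{\varepsilon_0}8\|d\|^2.$$

Fix $\kappa\in(0,1-\gamma)$ with $\kappa\sup_k\|M_k\|\le\varepsilon_0/4$, and put $W:=(2-\gamma)M-H$. Since $\Delta\ge\frac12d^tMd$, the right-hand side is at least

$$\kappa\Delta+\tfrac12d^tWd-\tfrac{\varepsilon_0}4\|d\|^2.$$

By $(SCC)$, $d_T^tWd_T\ge\varepsilon_0\|d_T\|^2$. Young's inequality on the cross term then gives $d^tWd\ge\frac{\varepsilon_0}2\|d\|^2-K\|d_N\|^2$. By Lemma 4.1, the expression above is at least $(\kappa-K\varepsilon)\Delta$, which is nonnegative for small $\varepsilon$. So (2.1) holds with $\rho=1$.

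(ii) a) For $x\in F$, put $h:=x-\bar x$ and $E(x):=c^th+\|h\|^2$. Note that $c^th\ge0$. There exists $\alpha_1>0$ such that $\frac12c^th+h^tHh\ge\alpha_1\|h\|^2$ for $x$ near $\bar x$. Indeed, otherwise a limit $z$ of vectors $h/\|h\|$ would satisfy $Az=0$, $z_{I(\bar x)}\ge0$, $\bar\mu^tz=0$ and $z^tHz\le0$, contrary to $(SOC)$. Taylor's formula now gives, near $\bar x$,

$$E(x)/K\le f(x)-f(\bar x)\le KE(x),\qquad E(x)\le K\nabla f(x)^th.\tag{4.1}$$

Take $x=x^k$ near $\bar x$, so that $|h_i|\le x_i^k$ for all $i$. By (2.5) and (4.1), $E(x^k)\le K(\sqrt{\Delta E(x^k)}+\Delta)$. Hence

$$E(x^k)\le K\Delta.\tag{4.2}$$

b) Let $d_0$ be the projection of $d$ onto the subspace $\{z\in\ker A;\ z_{I(\bar x)}=0\}$ of $T$. By $(SOC)$, $H$ is positive definite on this subspace. By (2.4) and (4.2),

$$\|d-d_0\|\le K\|d_{I(\bar x)}\|\le K\|h\|\le K\sqrt\Delta.$$

The same bound holds for $\|d_N\|$ and $\|d_T-d_0\|$. Thus $d_T^tMd_T\le2d^tMd+K\|d_N\|^2\le K\Delta$, and $(SCC)$ gives $d_T^tHd_T\le K\Delta$. It follows that

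$$\|d_0\|^2\le Kd_0^tHd_0\le K(\Delta+\sqrt\Delta\,\|d_0\|),$$

and therefore $\|d\|^2\le K\Delta$.

As $x^k+d\in F$, we have $c^t(h+d)\ge0$. Hence $\Delta\le-\nabla f(x^k)^td\le c^th+K\|h\|\sqrt\Delta$, which gives $\Delta\le KE(x^k)$.

c) Put $r_k:=f(x^k)-f(\bar x)$. We have found a ball $U$ centered at $\bar x$ such that $x^k\in U$ implies

$$r_k/K\le\Delta_k\le Kr_k,\qquad \|x^k-\bar x\|+\|d^k\|\le K\sqrt{r_k}.$$

Let $\eta>0$ be small. If $x^k\in U$ and $r_k\le\eta$, then $\rho_k=1$ by (i), $x^{k+1}\in U$, and $r_{k+1}\le r_k-\gamma\Delta_k\le(1-\gamma/K)r_k$. For small $\varepsilon$, the point $x^{k_0}$ meets both conditions, and we conclude by induction. ∎

Theorem 3.2 of [5] shows that the primal-dual errors are summable. Besides the hypotheses of Theorem 3.1 of [5], it assumes strict complementarity and closeness of $M_k$ to $H$. Our last result needs neither, and it allows nonunique multipliers if the step is strictly below the two-thirds bound.

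**Theorem 4.2** *Let $\bar x$ satisfy $(OS)$. Assume that $x^k\to\bar x$ and $\Delta_k\to0$ R-linearly, as in Theorem 4.1 (ii). Assume also that either $(H3)$ holds, or $x^{k+1}\ge\vartheta x^k$ for some $\vartheta>1/3$ and all large $k$. Then $(\lambda^k,\mu^k)\to(\bar\lambda,\bar\mu)$ R-linearly.*

**Proof** By Lemma 2.1, $c^k\to c$ R-linearly. We have

$$A^t(\lambda^{k+1}-\bar\lambda)=(\mu^{k+1}-\bar\mu)-(c^k-c).$$

For $i\notin I(\bar x)$, $\mu_i^{k+1}=O(\Delta_k)$ and $\bar\mu_i=0$. Under $(H3)$ these rows determine $\lambda^{k+1}-\bar\lambda$, and the result follows. If $c\in R(A^t)$, it follows from Lemma 3.1 (i). In the remaining case we use the notation of the proof of Proposition 3.1, whose set $J$ is $J(\bar x)$.

a) Both $g_k$ and $\varepsilon_k$ tend to $0$ R-linearly, and $g_k=\bar\mu^tx^k\ge3^{-k}/K$. So $\varepsilon_k\le Kg_k^\omega$ for some $\omega\in(0,1/2]$.

Let $i\notin J$ and $k$ be large. If $K_1\varepsilon_k\xi_i^k\le1/4$, then (3.6) and (3.7) show that $\xi_i^kg_k^\omega$ does not decrease at step $k$. Otherwise, since $g_{k+1}/g_k$ is bounded away from $0$,

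$$\xi_i^{k+1}\ge1/(12K_1\varepsilon_k)\ge g_{k+1}^{-\omega}/K.$$

Hence $1/\xi_i^k=O(g_k^\omega)$. By (3.5), $\xi_i^k\bar s_i^k=O(g_k^\omega)$, and the terms $o(1)$ in (3.8) are $O(g_k^\omega)$.

b) We omit the index $k$. Put $y_i:=m\bar\mu_i\xi_i-1$ for $i\in J$, so that $y\to0$ and $\sum_iy_i=0$. Put $\zeta_i:=\xi_i(\bar\mu_i-\bar s_i)$ for $i=1,\dots,n$. Since $\bar\mu-\bar s\in R(A^t)$ is orthogonal to $X^2\bar s$,

$$\|\zeta\|^2=\frac1m\sum_{i\in J}\zeta_i(1+y_i).$$

By a), $\sum_{i\in J}\zeta_i=O(g^\omega)$. The vector $(1/(m\bar\mu_i))_{i\in J}$ is the limit of $(x^k-\bar x)_J/g_k$, so it equals $z_J$ for some fixed $z\in\ker A$. From $(\bar\mu-\bar s)^tz=0$ we get $\sum_{i\in J}\zeta_i/(1+y_i)=O(g^\omega)$.

As $1+y_i=2-1/(1+y_i)+O(y_i^2)$, these relations give $\|\zeta\|^2\le K(g^\omega+\|\zeta\|\,\|y\|^2)$. Thus

$$\|\zeta\|\le Ke,\qquad\text{where }e:=\|y\|^2+g^{\omega/2}.$$

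c) It follows that $v_i=(1+y_i)/m+O(e)$, $q=\tau(1/m+O(e))$ and $w_i=q(1+y_i)+O(qe)$ for $i\in J$. By (3.4),

$$y^{k+1}=\frac{1-2q_k}{1-q_k}\,y^k+O(q_ke_k).$$

Since $w_i\le1-\vartheta$, we have $\limsup q_k<2/3$. So there exists $\kappa\in(0,1/2)$ such that, for large $k$,

$$\|y^{k+1}\|\le(1-\kappa q_k)\|y^k\|+Kq_kg_k^{\omega/2}.$$

Choose $\omega'\in(0,\omega/2]$ with $(1-q)^{\omega'}\ge1-\kappa q/2$ on $[0,2/3]$. Then $Y_k:=\|y^k\|g_k^{-\omega'}$ satisfies $Y_{k+1}\le\max\{Y_k,2K/\kappa\}$, so it is bounded. Hence $\zeta=O(g^{\omega'})$. As $\xi$ is bounded away from $0$, we obtain $s^k-\bar\mu=O(g_k^{\omega'})$. This gives the result for $\mu^k$, and then for $\lambda^k$. ∎

## References

[1] P.-A. Absil, R. Mahony, B. Andrews: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531–547.

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. 35 (2010), 438–457.

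[3] I.M. Bomze, P. Mertikopoulos, W. Schachinger, M. Staudigl: Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim. 29 (2019), 2100–2127.

[4] J.F. Bonnans, M. Bouhtou: The trust region affine interior point algorithm for convex and nonconvex quadratic programming. RAIRO Rech. Opér. 29 (1995), 195–217.

[5] J.F. Bonnans, C. Pola: A trust region interior point algorithm for linearly constrained optimization. INRIA Report 1948, 1993; SIAM J. Optim. 7 (1997), 717–731. Our numbering refers to the report.

[6] H. Chen, J. Fan, A.M.-C. So: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[7] H. Chen, A.M.-C. So: On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

[8] I.I. Dikin: Iterative solution of problems of linear and quadratic programming. Soviet Math. Doklady 8 (1967), 674–675.

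[9] C.C. Gonzaga, L.A. Carlos: A primal affine-scaling algorithm for linearly constrained convex programs. Report ES-238/90, COPPE, Federal University of Rio de Janeiro, 1990, revised 2002.

[10] L.A. Hall, R.J. Vanderbei: Two-thirds is sharp for affine scaling. Oper. Res. Letters 13 (1993), 197–201.

[11] A.J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[12] K. Kurdyka: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48 (1998), 769–783.

[13] S. Łojasiewicz: Une propriété topologique des sous-ensembles analytiques réels. In Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, 87–89.

[14] W.F. Mascarenhas: The affine scaling algorithm fails for stepsize 0.999. SIAM J. Optim. 7 (1997), 34–46.

[15] R.D.C. Monteiro, T. Tsuchiya: Global convergence of the affine scaling algorithm for convex quadratic programming. SIAM J. Optim. 8 (1998), 26–58.

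[16] R.D.C. Monteiro, Y. Wang: Trust region affine scaling algorithms for linearly constrained convex and concave programs. Math. Programming 80 (1998), 283–313.

[17] R.T. Rockafellar: The elementary vectors of a subspace of $R^N$. In Combinatorial Mathematics and its Applications, Univ. of North Carolina Press, 1969, 104–127.

[18] J. Sun: A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions. Math. Programming 60 (1993), 69–79.

[19] P. Tseng: Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization. J. Global Optim. 30 (2004), 285–300.

[20] P. Tseng, I.M. Bomze, W. Schachinger: A first-order interior-point method for linearly constrained smooth optimization. Math. Programming 127 (2011), 399–424.

[21] P. Tseng, Z.-Q. Luo: On the convergence of the affine-scaling algorithm. Math. Programming 56 (1992), 301–319.

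[22] T. Tsuchiya, M. Muramatsu: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. SIAM J. Optim. 5 (1995), 525–551.

[23] R.J. Vanderbei, J.C. Lagarias: I.I. Dikin's convergence result for the affine-scaling algorithm. Contemp. Math. 114 (1990), 109–119.

[24] Y. Ye, E. Tse: An extension of Karmarkar's projective algorithm for convex quadratic programming. Math. Programming 44 (1989), 157–179.
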